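# Staleness Beyond the Mean in Asynchronous Federated Learning: A Distributional Little's Law and Sharper Convergence Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous federated learning (FL) avoids waiting for slow clients, at the price of applying stale gradients. For `Generalized AsyncSGD`, Alahyane, Comte, Jonckheere, and Moulines computed the mean staleness under exponential processing times in steady state. We strengthen their identity to two convex-order inequalities between the staleness of a task and the queue it leaves behind. These hold for arbitrary processing-time distributions and initial states. In the exponential model, they give closed-form two-sided bounds on every moment, and each inequality becomes an equality in a limiting regime. We then sharpen the convergence bound in which the mean was used. The contribution of gradient noise to the staleness term is divided by the concurrency. Under uniform routing, the admissible step size grows by a factor of the order of the number of clients. Finally, we show that one explicit choice of routing and concurrency minimizes the resulting wall-clock proxy up to a factor of 8.

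## 1 INTRODUCTION

In federated learning, a central server (CS) trains a model using gradients that clients compute on their own data. Asynchronous algorithms apply each gradient as soon as it arrives. Fast clients then need not wait for slow ones, but a gradient may refer to parameters that have since been updated many times. The number of these updates is called the *relative delay*.

In `AsyncSGD` [10] and its extension `Generalized AsyncSGD` [11], a fixed number $m$ of tasks circulate among $n$ clients and queue at busy ones. The main theorem of Alahyane et al. [1, Theorem 3.1] identifies the mean relative delay with a mean queue length, which yields closed forms for this mean and its gradient. They substitute these into a convergence bound $G$ from [11] and minimize it numerically.

This leaves three questions. How much does the delay fluctuate? Does $G$ charge the right price for staleness? Which routing and concurrency are globally best? We address them in this order.

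### 1.1 Related work

The closest sequel to [1] is [2], which extends the mean-delay formula to exponential networks with communication stages. Its standing assumptions for convergence include bounded gradients.

Distributional forms of Little's law are classical [4, 8], but they require a sojourn time to be independent of later arrivals. This fails here: time is counted in updates, and a task that queues behind a given task stops producing updates. We show that this dependence has a definite sign, using couplings in the tradition of monotone queueing networks [3].

For heterogeneous data, the bound of Koloskova et al. [10] involves the maximum delay unless gradients are bounded. Erickson and Johansson [7] remove the maximum delay by clipping gradients, under sub-Weibull noise.

For a single objective shared by all workers, the recent preprint [6] shows that a constant step size of order $1/(mL)$ suffices whatever the delays; its Theorem 3.2 states this for exact gradients. That statement prompted us to seek a bound valid for general schedules, and we claim no novelty for that special case. Our bound allows heterogeneous data and non-uniform routing. Its proof modifies the virtual-iterate technique of [13], as used in [10, 11, 14].

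Wall-clock guarantees for other algorithms under deterministic processing times appear in [12, 16]. We compare them with ours in Section 4.2.

### 1.2 Contributions

**Bound the whole delay distribution.** Theorem 3.1 compares the delay and the queue length in convex order, in both directions, without exponentiality or stationarity. The identity of [1] is its first-moment consequence. Corollary 3.2 gives closed-form bounds on all moments, the variance, and the tail.

**Sharpen the convergence bound.** Theorem 3.3 replaces $G$ by a smaller quantity and holds for general completion orders, including those of [2]. It needs no clipping, gradient bound, or delay bound. Under uniform routing, its step-size range and the heterogeneity part of its staleness term are optimal up to constants (Proposition 3.4).

**Optimize routing and concurrency globally.** Proposition 4.1 shows that routing proportionally to speed, with $m=n$, minimizes our wall-clock proxy up to a universal factor.

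### 1.3 Notations

We write $\mathbb N=\{0,1,\dots\}$, $|\cdot|$ for the $\ell_1$-norm, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1[\cdot]$ for an indicator. The falling and rising factorials are $x^{\underline k}=x(x-1)\cdots(x-k+1)$ and $x^{\overline k}=x(x+1)\cdots(x+k-1)$. Both equal 1 if $k=0$. For integrable $\mathbb N$-valued variables, $U\le_{\rm cx}V$ means that $\mathbb E[\varphi(U)]\le\mathbb E[\varphi(V)]$ for every convex $\varphi:\mathbb N\to\mathbb R$. This forces equal means.

## 2 MODEL AND PRIOR RESULTS

### 2.1 Asynchronous federated learning

The objective is $f=\frac1n\sum_{i=1}^nf_i$, and client $i$ can compute a stochastic gradient $g_i$ of $f_i$. Fix $n,m\ge2$, a step size $\eta>0$, and a probability vector $p$ with positive entries. Set
$$\gamma_i=\frac1{np_i},\qquad \Gamma=\sum_ip_i\gamma_i^2=\frac1n\sum_i\gamma_i\ge1 .$$

Initially, $m-1$ tasks carrying the parameter $w_0$ are placed arbitrarily. Round $t=0,1,\dots$ of `Generalized AsyncSGD` has three steps:

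1. The CS draws a client $A_t\sim p$ and sends it task $t$, which carries $w_t$.
2. A client $C_t$ completes one of the $m$ pending tasks, carrying some $w_{I_t}$.
3. The CS sets $w_{t+1}=w_t-\eta\gamma_{C_t}g_{C_t}(w_{I_t})$.

Let $X_{i,t}$ count the tasks pending at client $i$ at the end of round $t$, with $X_{-1}$ the initial placement. Thus $|X_t|=m-1$ and
$$X_{i,t}+\mathbf 1[C_t=i]=X_{i,t-1}+\mathbf 1[A_t=i].\tag{1}$$
If task $t$ completes in round $t+R$, its relative delay is $R$. As in [1], we set $D_{i,t}=\mathbf 1[A_t=i]R$.

We assume $L$-smoothness, a gradient variance of at most $\sigma^2$, and a gradient dissimilarity of at most $M$ (see Section A). Put $A=f(w_0)-f^*$ and $B=\sigma^2+2M^2$. We use three nested models of the completion order.

- In a **general schedule**, the order is arbitrary, subject to the independence condition A5 of Section A.
- In the **FIFO model**, each client serves its tasks in order of arrival. Processing times at each client are i.i.d., with any client-dependent law on $(0,\infty)$. They are independent across clients, of the routing, and of the initial configuration. The initial tasks may have arbitrary positive processing times. Ties are broken by client index.
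- The **Jackson model**, studied in [1], is the FIFO model with exponential times of rates $\mu_i$, in steady state.

*Steady state* means that $(X_{t-1},A_t,C_t)_{t\ge0}$ is stationary. In that case we drop the time index.

### 2.2 Queueing dynamics

Let $\rho_i=p_i/\mu_i$ and $Z_k=\sum_{x\in\mathbb N^n,|x|=k}\prod_i\rho_i^{x_i}$. Let $\pi_k(x)=\prod_i\rho_i^{x_i}/Z_k$ for $|x|=k$. Buzen's algorithm [5] computes $Z_0,\dots,Z_m$ in time $O(nm)$.

**Proposition 2.1** ([1, Proposition 2.1, Theorem 3.1, Proposition 4.1], [5], [15]). *In the Jackson model:*

*(a) $X\sim\pi_{m-1}$, and $q_{i,j}:=\mathbb P(X_i\ge j)=\rho_i^jZ_{m-1-j}/Z_{m-1}$ for $0\le j\le m-1$.*

*(b) $\mathbb E[D_i]=\mathbb E[X_i]$ and $\partial\mathbb E[D_i]/\partial p_j=\operatorname{Cov}[X_i,X_j]/p_j$.*

*(c) Each round has mean duration $1/\lambda$, where the throughput $\lambda=Z_{m-1}/Z_m$ is nondecreasing in $m$. Moreover, $\lambda\rho_i=\mathbb P(\xi_i>0)$ for $\xi\sim\pi_m$.*

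Part (b) is the result we improve, and our proofs do not use it. In [1], it serves to evaluate the bound $\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla f(w_t)\|^2\le8G$, where
$$G=\frac A{\eta(T+1)}+\eta L\Gamma B+\eta^2L^2Bm\sum_i\gamma_i^2\,\mathbb E[D_i].$$
That bound is stated for $\eta<\eta_{\max}$. By [1, Section C] and the Cauchy–Schwarz inequality,
$$\eta_{\max}\le\frac1{4Lm}\Big(|\mu|\sum_i\frac{\gamma_i^2}{\mu_i}\Big)^{-1/2}\le\frac1{4Lmn\Gamma}.\tag{2}$$

## 3 CONTROL STALENESS

### 3.1 Delay distribution

Fix a round $t$ and a client $i$, and condition on $A_t=i$. Let $R_i$ be the relative delay of task $t$, and let $Y_i=X_{i,t+R_i}$ be the number of tasks it leaves behind. Then $\mathbb E[D_{i,t}^k]=p_i\mathbb E[R_i^k]$ for $k\ge1$.

Consider independent trials with success probability $p_i$. Let $\mathrm{Bin}_i(r)$ be the number of successes in $r$ trials. Let $\mathrm{NB}_i(y)$ be the number of trials needed for $y$ successes, with $\mathrm{NB}_i(0)=0$. When the argument is random, the trials are independent of it.

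**Theorem 3.1.** *In the FIFO model, for every initial configuration, round, and client,*
$$Y_i\le_{\rm cx}\mathrm{Bin}_i(R_i),\qquad R_i\le_{\rm cx}\mathrm{NB}_i(Y_i),\tag{3}$$
$$\mathbb E\big[(p_iR_i-Y_i)^2\big]=(1-p_i)\,\mathbb E[Y_i].\tag{4}$$
*In steady state, $Y_i$ has the same distribution as $X_i$.*

*Proof.* See Section B. Each round of the sojourn sends a task behind the tagged one with probability $p_i$. Such a task stays blocked until the sojourn ends, so successes slow down later rounds. Conversely, inserting a failure postpones all later successes. Each of these two monotonicity properties gives one inequality in (3). ∎

**Corollary 3.2.** *In the Jackson model, for all integers $k\ge1$ and $r\ge0$,*
$$k\sum_{j=1}^{m-1}(j-1)^{\underline{k-1}}\,q_{i,j}\;\le\;p_i^{k-1}\,\mathbb E[D_i^k]\;\le\;k\sum_{j=1}^{m-1}j^{\overline{k-1}}\,q_{i,j},\tag{5}$$
$$\big|\operatorname{Var}[p_iR_i]-\operatorname{Var}[X_i]\big|\le(1-p_i)\,\mathbb E[X_i],\tag{6}$$
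$$\mathbb P(R_i>r)\le\exp\big(1-p_i(1-q_{i,1})\,r\big).\tag{7}$$
*Each ordering in (3), and each side of (6), becomes an equality along some sequence of Jackson models.*

*Proof.* See Section C. ∎

For $k=1$, both ends of (5) equal $\mathbb E[X_i]$, and we recover the identity of [1].

### 3.2 Convergence bound

Define
$$V_1=\sup_{t\ge-1}\sum_i\gamma_i^2\,\mathbb E[X_{i,t}],\qquad V_2=\sup_{t\ge-1}\mathbb E\Big[\Big(\sum_i\gamma_iX_{i,t}\Big)^2\Big],\qquad K=\max\{m\Gamma,\sqrt{V_2}\}.$$

**Theorem 3.3.** *For a general schedule, if $\eta\le1/(32LK)$ and $\eta L(T+1)\ge1$, then*
$$\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla f(w_t)\|^2\le24\,\widetilde G,\quad\text{where}\quad\widetilde G=\frac A{\eta(T+1)}+\eta L\Gamma B+\eta^2L^2\big(\sigma^2V_1+M^2V_2\big).\tag{8}$$

*Proof.* See Section D. The usual virtual iterate subtracts all pending gradients from $w_t$, so a task incurs a cost in every round of its delay. We add back a moving average of their common part, which involves only $\nabla f$. For that part, a task then incurs a cost only shortly after its assignment and shortly after its completion. ∎

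The condition on $T$ excludes only the uninformative range where $\widetilde G>LA\ge\|\nabla f(w_0)\|^2/2$.

**Proposition 3.4.** *Consider uniform routing, so that $K=m$ and $V_2=(m-1)^2$. There are instances with FIFO queues and deterministic sequences of processing times that have the following properties.*

*(a) If $\eta Lm\ge4$, there is one with $\sigma=M=0$ for which the left side of (8) is at least $(\eta Lm)^3\widetilde G/24$ for all $T\ge m-1$.*

*(b) If $\eta Lm\le1$ and $m\ge4$, there is one with $n=2$ and $\sigma=0$ for which the lower limit of the left side of (8), as $T\to\infty$, is at least $2^{-12}\eta^2L^2M^2m^2$.*

*Proof.* See Section E. Part (a) is close to [6, Remark 3.3]. ∎

### 3.3 Discussion

**Long queues.** By (4), $p_iR_i$ and $Y_i$ differ by at most $\sqrt m$ in root mean square. Hence, in steady state, $p_iR_i/m$ and $X_i/m$ have the same limit laws as $m\to\infty$. For example, under the balanced routing $p_i^{\propto\mu}=\mu_i/|\mu|$, the law $\pi_{m-1}$ is uniform, so $p_iR_i/m$ converges in law to $\mathrm{Beta}(1,n-1)$.

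**Comparison with $G$.** In the Jackson model, $V_1$ and $V_2$ are explicit. The mixed moments $\mathbb E[X_iX_j]$ for $i\ne j$ are given in [1], and $\mathbb E[X_i^2]=\sum_{j\ge1}(2j-1)q_{i,j}$.

The last term of $G$ equals $\eta^2L^2(\sigma^2+2M^2)mV_1$. Cauchy–Schwarz gives $V_2\le(m-1)V_1$, so $\widetilde G\le G$, and the noise part of this term is divided by $m$. The prefactor is 24 instead of 8.

Since $K\le mn\Gamma$, our step-size threshold is at least $\eta_{\max}/8$ by (2). Under uniform routing it is at least $n\eta_{\max}/8$.

**Uniform routing.** With the step size chosen in Section F, unmodified `AsyncSGD` makes the left side of (8) at most $\epsilon$ within
$$O\Big(LA\Big[\frac{\sigma^2+M^2}{\epsilon^2}+\frac{mM}{\epsilon^{3/2}}+\frac m\epsilon\Big]\Big)$$
rounds. Here we used $2\sigma\sqrt{m/\epsilon}\le m+\sigma^2/\epsilon$.

In [10], the last term has the geometric mean of $m$ and the maximum delay in place of $m$. The clipped algorithm of [7] has $m(\sigma+M)$ in place of $mM$, as well as logarithmic factors.

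## 4 OPTIMIZE WALL-CLOCK TIME

### 4.1 Bound, routing, and concurrency

We work in the Jackson model. Let $\tau_i=1/\mu_i$, and let $\bar\tau$, $\tau_{\rm rms}$, and $\tau_{\max}$ be the mean, root mean square, and maximum of the $\tau_i$. We assume $0<\epsilon\le2LA$, since otherwise $w_0$ is already accurate enough. Define
$$\Theta(p,m)=\frac1\lambda\Big(K+\frac{\Gamma B}\epsilon+\frac{\sigma\sqrt{V_1}+M\sqrt{V_2}}{\sqrt\epsilon}\Big),\qquad \Theta^*=\bar\tau\Big(1+\frac B{n\epsilon}+\frac M{\sqrt\epsilon}\Big)+\frac{\tau_{\rm rms}\,\sigma}{\sqrt{n\epsilon}}.$$

**Proposition 4.1.** *With a suitable constant step size, the left side of (8) is at most $\epsilon$ after a number of rounds of expected total duration $O(LA\,\Theta(p,m)/\epsilon)$. Moreover, for every $p$ and every $m\ge2$,*
$$\Theta(p,m)\ge\tfrac12\Theta^*,\qquad\text{whereas}\qquad\Theta(p^{\propto\mu},n)\le4\Theta^*.\tag{9}$$
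*In contrast, every choice of $(p,m,\eta,T)$ with $\eta<\eta_{\max}$ and $8G\le\epsilon$ has expected duration at least $32\,n\bar\tau LA/\epsilon$.*

*Proof.* See Section F. ∎

### 4.2 Discussion

Whenever $\Theta^*=O(\bar\tau)$, we gain a factor of order $n$ over the best time that $G$ can certify. This is the case for arbitrary speeds if $B\le\epsilon$. It is also the case for comparable speeds if $\sigma^2\le n\epsilon$ and $M^2\le\epsilon$. As $\epsilon\to0$ with $B>0$ fixed, the two analyses have leading terms of the same order.

The pair $(p^{\propto\mu},n)$ does not depend on $L$, $\sigma$, $M$, or $\epsilon$. The step size must be tuned to it, however, so (9) does not conflict with the instability of balanced routing that [1] observes at a fixed step size.

Balanced routing gives weights $\gamma_i\propto\tau_i$, as in `Rescaled ASGD` [12]. The bound of [12] has no $M^2$ in its leading term, but two of its other terms carry a factor $\tau_{\max}|\mu|/n$ that is absent from $\Theta^*$.

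If $M^2\le\epsilon$, then $\tau_{\rm rms}^2\le\tau_{\max}\bar\tau$ gives $\Theta^*=O(\tau_{\max}+\bar\tau\sigma^2/(n\epsilon))$. This matches the guarantee of `Malenia SGD` [16], which synchronizes its updates but needs no dissimilarity bound.

## 5 CONCLUSION

The discrete Little's law of [1] is the first moment of a distributional comparison that requires neither exponential processing times nor stationarity. The first two moments of the queue lengths also give a sharper convergence bound, whose wall-clock version has an explicit near-minimizer.

Some limits remain. Theorem 3.1 bounds the delay distribution without determining it, and it does not cover the overtaking caused by the communication stages of [2]. Proposition 3.4 does not establish tightness within the Jackson model. Proposition 4.1 optimizes a guarantee and is not a lower bound over all algorithms.

---

# Supplementary Materials

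## A Assumptions

Assumptions A1–A4 are those of [1]. We treat $w_0$ as deterministic.

- **A1.** $f\ge f^*$ for some real $f^*$.
- **A2.** Each $\nabla f_i$ is $L$-Lipschitz.
- **A3.** $\mathbb E[g_i(w)]=\nabla f_i(w)$ and $\mathbb E\|g_i(w)-\nabla f_i(w)\|^2\le\sigma^2$. Each task evaluates its gradient using its own independent random seed.
- **A4.** $\|\nabla f_i(w)-\nabla f(w)\|\le M$ for all $i$ and $w$.
- **A5.** The schedule, meaning the initial placement, the routing, and the completion order, is independent of the seeds. Each $A_t$ is independent of the schedule before round $t$.

By A1 and A2, $\|\nabla f(w_0)\|^2\le2LA$.

## B Proof of Theorem 3.1

We write $R,Y,p$ for $R_i,Y_i,p_i$. Condition on $A_t=i$ and on the locations and completion times of the $m$ tasks pending just after this assignment. Under FIFO, these completion times do not depend on later routing decisions or later processing times. Both (3) and (4) are preserved under mixtures, so it suffices to prove them conditionally.

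Let $F$ be the completion time of the tagged task $t$. Renumber the subsequent tasks $1,2,\dots$, and let $\theta_r$ be the completion time that triggers the dispatch of task $r$. Comparisons of completion times always use the tie-breaking rule.

Let $b_r=\mathbf 1[A_{t+r}=i]$ and $N_r=b_1+\dots+b_r$. Let $S_j$ be the position of the $j$-th success, with $S_0=0$. The gaps $\Delta_j=S_j-S_{j-1}$ are independent, and
$$\{R\ge r\}=\{\theta_r<F\},\qquad Y=N_R,\qquad\{Y\ge j\}=\{S_j\le R\}.$$
The event $\{R\ge r\}$ is determined by the processing times and the routing of tasks $1,\dots,r-1$. Since $Y\le m-1$, we also have $R<S_m$, so $R$ has finite moments of all orders. Wald's two identities therefore give
$$\mathbb E[Y]=p\,\mathbb E[R],\qquad\mathbb E[(Y-pR)^2]=p(1-p)\,\mathbb E[R].\tag{10}$$
This proves (4).

**Lemma B.1.** *(a) $\mathbb P(R\ge r\mid b_1,\dots,b_{r-1})$ is nonincreasing in each argument.*

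*(b) $\mathbb P(Y\ge j\mid\Delta_1,\dots,\Delta_j)$ is nonincreasing in each argument.*

*Proof.* Subsequent tasks sent to $i$ complete after $F$. We may thus set their completion times to $+\infty$ without changing $R$ or $Y$. Two rules then determine the dynamics.

- The time $\theta_r$ is the $r$-th smallest completion time among the $m$ original tasks and tasks $1,\dots,r-1$.
- A task sent to another client starts service at the maximum of its dispatch time and the completion times of the earlier tasks at that client.

(a) Independently of $(b_r)$, give each task a destination $c\ne i$ with probability $p_c/(1-p)$, to be used if $b_r=0$. Give each client a sequence of processing times, to be used in order of arrival. Keep all of these fixed, and switch one $b_s$ from 0 to 1. We show by induction that no $\theta_r$ decreases.

Suppose this holds for all indices below $r$, and consider only tasks $1,\dots,r-1$. If a client $c\ne i$ still receives a $k$-th such task, that task has an index at least as large as before. It is therefore dispatched no earlier, and it uses the same processing time. By the second rule and induction on $k$, it completes no earlier. Any missing completion time is replaced by $+\infty$. By the first rule, $\theta_r$ does not decrease, which proves (a).

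(b) Given the gaps, the tasks not sent to $i$ carry i.i.d. marks, each consisting of a destination and a processing time. We can therefore realize an increase of $\Delta_s$ by one as follows: insert a task with a fresh mark just before the $s$-th success, and let all old tasks keep their marks. We show by induction over the old tasks that none is dispatched or completed earlier.

Tasks before the insertion are unaffected. Consider a later task, of old index $r$. It is now dispatched at the $(r+1)$-th smallest entry of a list obtained from its old list by weakly increasing the entries and adding one entry. This is at least the $r$-th smallest entry of the old list. By the second rule, its completion time does not decrease either.

Finally, $Y\ge j$ means that the $j$-th success is dispatched before $F$. This proves (b). ∎

### B.1 Proof of Equation (3)

We use Harris's inequality [9]: if $u,v\ge0$ are functions of finitely many independent real variables, with $u$ nondecreasing and $v$ nonincreasing in each variable, then $\mathbb E[uv]\le\mathbb E[u]\,\mathbb E[v]$.

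Let $\varphi$ be convex. By (10), the two sides of each ordering have equal means. After subtracting an affine function, we may thus assume that $\varphi(0)=0$ and that $\delta(r)=\varphi(r)-\varphi(r-1)$ is nonnegative and nondecreasing for $r\ge1$.

For the first ordering, telescoping and Lemma B.1(a) give
$$\begin{aligned}\mathbb E[\varphi(Y)]&=\sum_{r\ge1}\mathbb E\big[\mathbf 1[R\ge r]\,b_r\,\delta(N_{r-1}+1)\big]=p\sum_{r\ge1}\mathbb E\big[\mathbf 1[R\ge r]\,\delta(N_{r-1}+1)\big]\\&\le p\sum_{r\ge1}\mathbb P(R\ge r)\,\mathbb E[\delta(N_{r-1}+1)]=\mathbb E[\varphi(\mathrm{Bin}_i(R))].\end{aligned}$$
The last equality is the same telescoping, applied to an independent copy of $R$.

For the second ordering, let $U$ be any $\mathbb N$-valued variable such that $\{U\ge r\}$ is independent of $b_r$ for each $r$. Then
$$p\,\mathbb E[\varphi(U)]=\sum_{r\ge1}\delta(r)\,\mathbb P(U\ge r,\,b_r=1)=\sum_{j\ge1}\mathbb E\big[\delta(S_j)\mathbf 1[S_j\le U]\big].$$
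This applies to $U=R$. It also applies to $U=S_{Y'}$, where $Y'$ is an independent copy of $Y$, because $\{S_{Y'}\ge r\}=\{N_{r-1}<Y'\}$. By Lemma B.1(b) and Harris's inequality,
$$p\,\mathbb E[\varphi(R)]=\sum_{j\ge1}\mathbb E\big[\delta(S_j)\mathbf 1[Y\ge j]\big]\le\sum_{j\ge1}\mathbb E[\delta(S_j)]\,\mathbb P(Y\ge j)=p\,\mathbb E[\varphi(S_{Y'})].$$
Since $S_{Y'}$ has the law of $\mathrm{NB}_i(Y)$, this proves (3).

### B.2 Steady state

We now remove the conditioning. For $k\in\mathbb N$, compute the probability that each side of (1) exceeds $k$:
$$\mathbb P(X_{i,t}>k)+\mathbb P(X_{i,t}=k,\,C_t=i)=\mathbb P(X_{i,t-1}>k)+p\,\mathbb P(X_{i,t-1}=k).$$
By stationarity, $\mathbb P(X_{i,t}=k,\,C_t=i)=p\,\mathbb P(X_i=k)$.

Now count the tasks of client $i$ that leave exactly $k$ tasks behind. The expected number *assigned* during the first $T$ rounds is $Tp\,\mathbb P(Y=k)$. The expected number *completed* during these rounds is $Tp\,\mathbb P(X_i=k)$. The two counts differ by at most $m$. Dividing by $T$ and letting $T\to\infty$ gives $\mathbb P(Y=k)=\mathbb P(X_i=k)$. ∎

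## C Proof of Corollary 3.2

**Moments.** Both factorials are convex on $\mathbb N$. Moreover, $\mathbb E[\mathrm{Bin}_i(r)^{\underline k}]=p_i^kr^{\underline k}$ and $\mathbb E[\mathrm{NB}_i(y)^{\overline k}]=p_i^{-k}y^{\overline k}$. Theorem 3.1 thus gives
$$\mathbb E[X_i^{\underline k}]\le p_i^k\,\mathbb E[R_i^{\underline k}]\le p_i^k\,\mathbb E[R_i^k]\le p_i^k\,\mathbb E[R_i^{\overline k}]\le\mathbb E[X_i^{\overline k}].$$
Writing the two extreme terms as sums of tail probabilities yields (5). For $k=2$, the first and last inequalities, together with $p_i\mathbb E[R_i]=\mathbb E[X_i]$, yield (6).

**Tail.** Let $q=q_{i,1}<1$ and $a=p_i(1-q)$. Since $Z_{k-1}/Z_k$ is nondecreasing in $k$, we have $q_{i,j}\le q^j$. So $X_i$ is stochastically dominated by a variable $X'$ with $\mathbb P(X'\ge j)=q^j$, for which
$$\mathbb P(\mathrm{NB}_i(X')>j)=\mathbb E\big[q^{\mathrm{Bin}_i(j)+1}\big]\le(1-a)^j.$$
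For $s\in\mathbb N$, the function $x\mapsto(x-s)^+$ is convex and nondecreasing. Hence (3) gives $\mathbb E[(R_i-s)^+]\le e^{-as}/a$.

Take $s=r+1-\lceil1/a\rceil$, so that $s\ge r-1/a$. If $s<0$, then (7) is trivial. Otherwise, Markov's inequality gives $\mathbb P(R_i>r)\le e^{-as}\le e^{1-ar}$.

**Sharpness.** First let $\mu_i\to0$ with all other parameters fixed. Then $\mathbb P(Y_i=m-1)\to1$. Once $m-1$ tasks wait behind the tagged task, it is the next to complete. Hence $R_i\le S_{m-1}$ always, with equality when $Y_i=m-1$. Both sides of the second ordering therefore converge to $\mathrm{NB}_i(m-1)$, along with their moments.

Next take $n=2$, $i=1$, and $\rho_1<\rho_2$, and let $m\to\infty$. Then $X_1$ converges to a geometric law, and the clock-time duration of the tagged sojourn is tight. Client 2 thus stays busy throughout the sojourn with probability tending to one.

On that event, $R_1$ equals the number of tasks found ahead, plus the number of points of a rate-$\mu_2$ Poisson process during the sojourn. This sum is independent of later routing decisions. Both sides of the first ordering therefore have the same limit law. Their moments converge as well, because (7) holds uniformly in $m$, with $q_{1,1}\le\rho_1/\rho_2$.

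These two limits attain the two sides of (6). ∎

## D Proof of Theorem 3.3

Index the initial tasks by $s=-(m-1),\dots,-1$, with $w_s=w_0$ and with $A_s$ their locations. For every task $s$, write $c_s=\gamma_{A_s}$ and $h_s=\nabla f(w_s)$, and let $\hat g_s$ be its stochastic gradient.

Let $P_t$ be the set of $m-1$ tasks pending just before the assignment of round $t$, with $P_t=\emptyset$ for $t<0$. Let $\mathcal F_t$ be generated by the schedule before round $t$ and the seeds of tasks $s<t$. Define
$$y_t=\sum_{s\in P_t}c_sh_s,\qquad z_t=\sum_{s\in P_t}c_s(\hat g_s-h_s),$$
$$Q=\sum_{t=0}^T\mathbb E\|h_t\|^2,\qquad Q'=Q+KLA,\qquad\Psi=\sigma^2V_1+M^2V_2.$$
By induction on $t$, the iterates have finite second moments, so $Q<\infty$.

**Lemma D.1.** *For every $t\ge0$, $\mathbb E\|z_t\|^2\le\Psi$.*

*Proof.* Condition on the whole schedule and on the seeds of the tasks completed before round $t$. This fixes $w_0,\dots,w_t$. By A5, the seeds of the tasks in $P_t$ remain independent with unchanged laws. By A4, the conditional mean of $z_t$ has norm at most $M\sum_i\gamma_iX_{i,t-1}$. By A3, its conditional variance is at most $\sigma^2\sum_i\gamma_i^2X_{i,t-1}$. Add the squared norm of the mean to the variance and take expectations. ∎

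**Lemma D.2.** *For every $k\ge1$, $\sum_{t=0}^T\mathbb E\|y_t-y_{t-k}\|^2\le8kKQ'$.*

*Proof.* The difference $y_t-y_{t-k}$ is a signed sum over the symmetric difference $J_t=P_t\triangle P_{t-k}$, which has at most $2m$ elements. Let $W=\sum_{s<0}c_s$, so that $\mathbb E[W^2]\le V_2$. Separating the initial tasks and applying Cauchy–Schwarz gives
$$\|y_t-y_{t-k}\|^2\le4m\sum_{s\in J_t,\,s\ge0}c_s^2\|h_s\|^2+2\|h_0\|^2\,W\sum_{s\in J_t,\,s<0}c_s.$$
A task belongs to $P_t$ for an interval of values of $t$. It therefore belongs to $J_t$ for at most $2k$ values of $t$, however long its delay. Hence
$$\sum_{t=0}^T\|y_t-y_{t-k}\|^2\le8km\sum_{s=0}^Tc_s^2\|h_s\|^2+4kW^2\|h_0\|^2.$$
For $s\ge0$, $A_s$ is independent of $w_s$, so $\mathbb E[c_s^2\|h_s\|^2]=\Gamma\,\mathbb E\|h_s\|^2$. The right side thus has expectation at most $8k(m\Gamma Q+V_2LA)\le8kKQ'$. ∎

**Virtual iterates.** Let $\ell=\lceil16K\rceil$, and define the $\mathcal F_t$-measurable vectors
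$$u_t=\frac1\ell\sum_{k=1}^\ell(y_t-y_{t-k}),\qquad d_t=\frac{y_t-y_{t-\ell}}\ell,\qquad v_t=w_t-\eta(u_t+z_t).$$
During round $t$, the vector $w_t-\eta(y_t+z_t)$ changes by $-\eta c_t\hat g_t$. The average $\frac1\ell\sum_{k=1}^\ell y_{t-k}$ changes by $d_t$. Therefore
$$v_{t+1}=v_t-\eta(c_t\hat g_t-d_t).$$
Since $K\ge2\Gamma\ge2$, we have $\ell+1\le17K$. Lemma D.2 and Jensen's inequality give
$$\sum_{t=0}^T\mathbb E\|d_t\|^2\le\frac{8KQ'}\ell\le\frac{Q'}2,\qquad\sum_{t=0}^T\mathbb E\|u_t\|^2\le4(\ell+1)KQ'\le68K^2Q'.\tag{11}$$

**Descent.** By A3–A5, we have $\mathbb E[c_t\hat g_t\mid\mathcal F_t]=h_t$ and $\mathbb E[\|c_t\hat g_t\|^2\mid\mathcal F_t]\le\Gamma(B+2\|h_t\|^2)$. It follows that
$$\mathbb E\big[\|c_t\hat g_t-d_t\|^2\mid\mathcal F_t\big]\le\Gamma(B+2\|h_t\|^2)+\|h_t-d_t\|^2\le\Gamma B+4\Gamma\|h_t\|^2+2\|d_t\|^2.$$
For any vectors $x,h,d$,
$$-2\langle x,h-d\rangle\le-\|h\|^2+\|x-h\|^2+\|d\|^2,$$
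because the right side minus the left side equals $\|x-d\|^2$. We apply this with $x=\nabla f(v_t)$, for which $\|x-h_t\|^2\le2\eta^2L^2(\|u_t\|^2+\|z_t\|^2)$. Smoothness then yields
$$\begin{aligned}\mathbb E[f(v_{t+1})\mid\mathcal F_t]\le{}&f(v_t)-\eta\big(\tfrac12-2\eta L\Gamma\big)\|h_t\|^2+\eta\big(\tfrac12+\eta L\big)\|d_t\|^2\\&+\eta^3L^2\big(\|u_t\|^2+\|z_t\|^2\big)+\tfrac12\eta^2L\Gamma B.\end{aligned}$$

The step-size condition gives $2\eta L\Gamma\le\frac1{32}$ and $\eta L\le\frac1{64}$. Sum over $t$ and take expectations. By (11), the terms in $d_t$ and $u_t$ contribute at most $\eta(\frac{33}{128}+\frac{68}{1024})Q'\le\frac{11}{32}\eta Q'$. Using A1 and Lemma D.1, we obtain
$$\frac\eta8Q\le\mathbb E[f(v_0)]-f^*+\frac{11}{1024}A+(T+1)\Big(\eta^3L^2\Psi+\frac12\eta^2L\Gamma B\Big).\tag{12}$$

**Initial term.** We have $v_0-w_0=-\eta(Wh_0+z_0)$. Smoothness and Young's inequality give $f(v_0)\le f(w_0)+\|h_0\|^2/(2L)+L\|v_0-w_0\|^2$. Hence
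$$\mathbb E[f(v_0)]-f^*\le2A+4\eta^2L^2K^2A+2\eta^2L\Psi\le\Big(2+\frac4{1024}\Big)A+2\eta^2L\Psi.$$
Substituting into (12) gives
$$\frac Q{T+1}\le\frac{17A}{\eta(T+1)}+4\eta L\Gamma B+8\eta^2L^2\Psi+\frac{16\eta L\Psi}{T+1}.$$
Since $1/(T+1)\le\eta L$, the right side is at most $24\widetilde G$. ∎

## E Proof of Proposition 3.4

**Part (a).** Take $f_i(w)=Lw^2/2$ on $\mathbb R$ and $w_0\ne0$. Make the initial tasks short enough to complete first. Then $w_t=(1-\eta Lt)w_0$ for $t\le m-1$.

At least $m/3$ of these indices satisfy $t\ge m/2$, and for them $|w_t|\ge\eta Lm|w_0|/4$. Therefore
$$\sum_{t=0}^Tf'(w_t)^2\ge\frac m3\cdot\frac{(\eta Lm)^2L^2w_0^2}{16}=\frac{(\eta Lm)^3}{24}\cdot\frac A\eta.$$
This proves (a), since here $(T+1)\widetilde G=A/\eta$.

**Part (b).** Let $f'(w)$ be the projection of $Lw$ onto $[-M/2,M/2]$. Set $f_1(w)=f(w)+Mw$ and $f_2(w)=f(w)-Mw$. Assumptions A1–A4 hold with exact gradients.

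Every task at client 2 takes time 1. Client 1 repeats a cycle of $2m-1$ short services, each of duration $1/(2m)$, followed by one long service of duration $m$.

Call a cycle *good* if at least $m$ of the routing decisions that immediately follow its short services select client 2. These decisions are independent fair coin flips. Cycles are thus good independently, each with probability $1/2$.

In a good cycle, client 1 holds only one task when the long service starts, where queues are read just after routing decisions. To see this, note that its queue grows only when client 2 completes a task, which happens at most once in an interval of length less than 1. There are two cases.

- If client 1 has been idle at some point since the first short service of the cycle began, its last idle period ended less than one time unit ago. Its queue is then at most 1.
- Otherwise, the short services were consecutive, and its queue is at most $m+1-m=1$.

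Client 2 then holds $m-1$ tasks and completes all of them during the long service. Each of these $m-1$ consecutive updates increases $w$ by at least $\eta M/2$. Among the $m$ iterates involved, at most $m/4+1\le m/2$ satisfy $|w|<\eta Mm/16$. The others satisfy $|f'(w)|\ge\eta LMm/16$, since $\eta Lm\le1$.

Client 1 asymptotically receives, and hence completes, half of all tasks. Almost surely, the first $T$ rounds therefore contain $(1+o(1))T/(8m)$ good cycles, and these involve disjoint sets of iterates. So, almost surely,
$$\liminf_{T\to\infty}\frac1{T+1}\sum_{t=0}^Tf'(w_t)^2\ge\frac1{8m}\cdot\frac m2\cdot\Big(\frac{\eta LMm}{16}\Big)^2=2^{-12}\eta^2L^2M^2m^2.$$
Fatou's lemma gives the same bound in expectation. ∎

## F Proof of Proposition 4.1

**Time to reach accuracy $\epsilon$.** With $\Psi$ as in Section D, take
$$\eta=\frac1L\min\Big\{\frac1{32K},\ \frac\epsilon{72\Gamma B},\ \sqrt{\frac\epsilon{72\Psi}}\Big\},\qquad T+1=\Big\lceil\frac{72A}{\eta\epsilon}\Big\rceil,$$
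omitting any entry whose denominator vanishes. Since $\epsilon\le2LA$, Theorem 3.3 applies, and $24\widetilde G\le\epsilon$. The expected duration is $(T+1)/\lambda=O(LA\,\Theta(p,m)/\epsilon)$.

**Lower bound in (9).** Proposition 2.1(c) gives $\lambda\rho_i\le1$. Hence $\gamma_i/\lambda\ge\tau_i/n$ and $\Gamma/\lambda\ge\bar\tau/n$.

Let $E_1,\dots,E_n$ be independent standard exponential variables. The multinomial theorem gives the classical representation $k!\,Z_k=\mathbb E[(\sum_i\rho_iE_i)^k]$. By Cauchy–Schwarz, $Z_{m-1}^2\le\frac m{m-1}Z_mZ_{m-2}$. Therefore
$$\mathbb E[X_i]\ge q_{i,1}=\rho_i\frac{Z_{m-2}}{Z_{m-1}}\ge\frac{\lambda\rho_i}2.$$
Since $\gamma_i\rho_i=\tau_i/n$, it follows that
$$\frac K\lambda\ge\frac{\sqrt{V_2}}\lambda\ge\sum_i\frac{\gamma_i\mathbb E[X_i]}\lambda\ge\frac{\bar\tau}2,\qquad\frac{V_1}{\lambda^2}\ge\sum_i\frac{\gamma_i}\lambda\cdot\frac{\tau_i}{2n}\ge\frac{\tau_{\rm rms}^2}{2n}.$$
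Adding these estimates gives $\Theta(p,m)\ge\Theta^*/2$.

**Upper bound in (9).** Under balanced routing, $Z_k=\binom{n+k-1}k|\mu|^{-k}$, so $Z_{k-1}/Z_k=|\mu|k/(n+k-1)$. For $m=n$, this gives $\lambda\ge|\mu|/2$ and $q_{i,j}\le2^{-j}$. Thus $\gamma_i/\lambda\le2\tau_i/n$, $\mathbb E[X_i]\le1$, and $\mathbb E[X_i^2]\le3$. Using Minkowski's inequality for $V_2$, we get
$$\frac{n\Gamma}\lambda\le2\bar\tau,\qquad\frac{\sqrt{V_1}}\lambda\le\frac{2\tau_{\rm rms}}{\sqrt n},\qquad\frac{\sqrt{V_2}}\lambda\le2\sqrt3\,\bar\tau.$$
Hence $\Theta(p^{\propto\mu},n)\le4\Theta^*$.

**Time certified by $G$.** If $8G\le\epsilon$, then $T+1\ge8A/(\eta\epsilon)$. Proposition 2.1(c) also gives $\lambda\sum_i\rho_i\le m$. Combining these with (2),
$$\frac{T+1}\lambda\ge\frac{32LA}{n\epsilon}\,|\mu|^{1/2}\Big(\sum_ip_i\tau_i\Big)\Big(\sum_i\frac{\tau_i}{p_i^2}\Big)^{1/2}.$$
By Hölder's inequality, $(\sum_ip_i\tau_i)^2\sum_i\tau_i/p_i^2\ge(n\bar\tau)^3$. By Cauchy–Schwarz, $|\mu|\,n\bar\tau\ge n^2$. The right side is therefore at least $32\,n\bar\tau LA/\epsilon$. ∎
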